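# Beyond the Simplex: Sharp Limits on Quotient-Space Exploration by One-Shot Repair Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient-space exploration seeks a policy whose repairs reduce to many different cores. Its theory optimizes over all distributions on repairs, but its implementation samples edits independently and then deletes redundant ones in a fixed order. We determine how much diversity this sampler can express. Suppose that a monotone verifier has $N$ successful cores, each with at most $k$ edits. In the worst case, the best reliable policy reaches an effective number $\Theta_k(N^{2/(k+1)})$ of them. Optimizing the deletion order raises the exponent to exactly $2/k$, and neither independent random priorities nor rejection of failed samples improves it. Keeping the *least likely* core in each sample restores diversity $N$ on every monotone instance, up to logarithmic factors. This takes about $N^{1-1/k}$ raw edits per sample, which is also optimal. The hard instances are realized by flux balance analysis with a single phenotype.

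## 1 Introduction

A phenotype can certify a repaired metabolic model without identifying the missing mechanism. QuotientPO (Gong et al., 2026) therefore reduces each sampled repair to a canonical core and rewards diversity among cores. Its analysis shows that every distribution on cores is induced by some distribution on repairs, and that equal mass on the successful cores maximizes coverage.

The deployed policy is more restricted. It makes one independent Bernoulli decision per edit, so all dependence between the edits of a core must come from the verifier and the canonicalizer. The canonicalizer is thus part of the generative model. We ask: *if a model has $N$ valid repair cores, over how many of them can the best one-shot policy spread its probability?*

The answer depends on how redundant edits are removed. For fixed $k$, and up to logarithmic factors, we obtain the following worst-case values.

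| Canonicalizer | Best effective number of cores | Policies covered by the upper bound |
|---|---|---|
| Deletion in a prescribed order | $N^{2/(k+1)}$ | success probability at least $7/8$ |
| Deletion in an optimized order | $N^{2/k}$ | all |
| Least likely core | $N$ | all |

We make three contributions.

- **Capacity of the Deployed Sampler:** We prove matching bounds for a prescribed deletion order (Theorem 4.1).
- **A Barrier for Every Deletion Order:** We find the exact exponent when the order is optimized together with the policy (Theorem 4.2).
- **Full Diversity and Its Cost:** We give a canonicalizer that removes the barrier, and determine how many raw edits this requires (Theorem 4.4).

## 2 Background and Related Work

**Exploration over minimal solutions.** Gong et al. (2026) present their simplex optima as reference points for a parameterized policy and do not bound the gap. Tsui et al. (2026) derive a uniform optimum over minimal witnesses, assuming that the policy can realize any categorical distribution on them. Deletion in random order is an established way to sample minimal metabolic networks (Pál et al., 2006; Barve et al., 2014). For spanning trees, Babson et al. (2024) study the laws produced by greedy selection with independent weights. To our knowledge, the extremal question for general families has not been studied.

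**Sunflowers and decision lists.** Ordered deletion returns the first satisfied term of a monotone decision list. Lovett, Wu and Zhang (2020), improving on Gopalan, Meka and Reingold (2013), show that under the uniform measure this term usually lies among $2^{O(k)}$ candidates. We instead optimize the product measure. Applying robust sunflower lemmas directly (Rossman, 2014; Alweiss et al., 2021) gives the exponent $1/k$, which our results show is not optimal.

Our proofs borrow the standard step of passing to a spread link. They also use the planting argument of Mossel et al. (2022), which builds on Achlioptas and Coja-Oghlan (2008). We prove the forms that we need.

## 3 Preliminaries and Problem Formulation

**Monotone repair.** A repair is a subset $E$ of a finite set $\mathcal U$ of edits. We assume that supersets of successful repairs are successful. Under flux balance analysis (FBA) with flux bounds containing zero, this covers adding reactions to restore growth and removing reactions to prevent it.

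A *core* is a minimal successful repair. An *instance* has $N\ge2$ cores, each of size at most $k$, where $k\ge2$. Logarithms are natural, and $c>0$ denotes an absolute constant.

**Canonicalizers.** A canonicalizer maps each successful $E$ to a core $\kappa(E)\subseteq E$. Given a total order $\prec$, *ordered deletion* $\kappa_\prec$ scans $E$ from last to first and deletes an edit whenever the remainder is successful. On successful repairs this is Algorithm 1 of Gong et al. (2026), with $\prec$ the reverse of their scanning order. Their restarts have no effect here, because a deletion that fails once also fails later.

**Policies and diversity.** A *Bernoulli policy* includes each edit $u$ independently with probability $p_u\in[0,1]$. Let $Z>0$ be its success probability, and let $q(m)$ be the probability that it succeeds with core $m$. Write $\bar q=q/Z$ and $q_{\max}=\max_m q(m)$. We measure the effective number of cores by

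$$
D_\infty=\frac{Z}{q_{\max}}\ \le\ D_2=\frac1{\sum_m\bar q(m)^2}\ \le\ D_1=e^{H(\bar q)}\ \le\ N .
$$

The table above reports $D_2$, the exponential of the quadratic Rényi entropy. All our lower bounds hold for $D_\infty$.

## 4 Main Results

### 4.1 Deletion in a Prescribed Order

**Small cores can hide large families.** Suppose that a mechanism uses one edit from a class of $a$ alternatives, and that any two alternatives already form a repair. Independent decisions cannot reliably select exactly one varying element of the class. A reliable policy must therefore commit to one alternative or fall back on the $\binom a2$ pairs. Repeating this obstruction gives the worst case.

**Theorem 4.1 (Capacity under a prescribed order).**

(i) *For every instance, every canonicalizer and every $\varepsilon\in(0,1/2]$, some Bernoulli policy has $Z\ge1-\varepsilon$ and*
$$D_\infty\ge \frac{c\,N^{2/(k+1)}}{k^2\log^2(1/\varepsilon)}.$$

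(ii) *For every $k$ there are instances with arbitrarily large $N$, each with an order $\prec$, such that under $\kappa_\prec$ every Bernoulli policy with $Z\ge1-\varepsilon\ge7/8$ has*
$$D_2\le 8k\,N^{2/(k+1)},\qquad D_1\le 2k\,N^{2/(k+1)+2\sqrt\varepsilon}.$$

### 4.2 Deletion in an Optimized Order

**Reordering helps only slightly.** One might learn the order or redraw it for every sample. To cover both options, define an *independent-priority sampler*. Each edit independently draws $\tau_u\in\mathbb R\cup\{\infty\}$ from its own law. The repair is $E=\{u:\tau_u<\infty\}$, and ordered deletion uses the order of the $\tau_u$, with a fixed order breaking ties. This class includes Bernoulli policies with any fixed order, a uniformly random order, or a Plackett–Luce order.

**Theorem 4.2 (Capacity under an optimized order).**

(i) *For every instance, some order and some Bernoulli policy give $Z\ge1-1/N$ and*
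$$D_\infty\ge\frac{c\,N^{2/k}}{k^8\log^4(kN)}.$$

(ii) *For every $k\ge3$ there are instances with arbitrarily large $N$ on which every independent-priority sampler with $Z>0$ has*
$$D_1\le(96k^3)^{k-1}N^{2/k}.$$

Part (ii) allows $Z$ to be arbitrarily small, so discarding failed samples does not avoid it.

**The simplex optimum can be out of reach.** Recall the objective $\mathcal J_{\rm quot}$ of Gong et al. (2026): expected phenotype consistency plus $\beta$ times the Shannon entropy of the canonicalized repair.

**Corollary 4.3 (Gap to the simplex).** *For every $k\ge3$ there are single-phenotype FBA instances with arbitrarily large $N$ on which every Bernoulli policy, with every deletion order, falls short of the unrestricted maximum of $\mathcal J_{\rm quot}$ by at least*
$$\beta\bigl[(1-2/k)\log N-O(k\log k)\bigr].$$

### 4.3 Rarest-Core Canonicalization

**A different selection rule restores diversity.** Define the weight of a core by $p^m=\prod_{u\in m}p_u$. The *rarest-core canonicalizer* returns a core of least weight contained in $E$, with fixed tie-breaking. For a given policy it is deterministic and preserves the verifier outcome. It can be computed by checking the subsets of $E$ of size at most $k$.

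In the next theorem and its proof, $\lesssim$ hides a factor $C_k(\log 2M)^{C_k}$, where $C_k$ depends only on $k$.

**Theorem 4.4 (Diversity and raw repair size).**

(i) *For every instance and every integer $2\le M\le N$, some Bernoulli policy with its rarest-core canonicalizer has*
$$Z\ge1-1/M,\qquad D_\infty\gtrsim M,\qquad \mathbb E|E|\lesssim M^{1-1/k}.$$

(ii) *If the cores are pairwise disjoint $k$-sets, then every Bernoulli policy and every canonicalizer satisfy*
$$\mathbb E|E|\ge k\,Z^{1/k}D_1^{\,1-1/k}.$$

At most $k$ edits of a successful repair survive canonicalization. On these instances, high diversity at constant success probability therefore requires many redundant edits. Those are the edits that QuotientPO's redundancy penalty discourages.

## 5 Case Study

Take edits $x_1,\dots,x_a$ and $y_1,\dots,y_a$, together with a set $B$ of $a^2$ further edits. Growth is restored by any two $x$'s, by any two $y$'s, or by any route $\{x_i,y_i,b\}$ with $b\in B$. There are about $a^3$ cores. This is the instance of Theorem 4.2(ii) for $k=3$, so every independent-priority sampler has $D_1=O(a^2)$.

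Now let $a\ge5$ and $t=3\log a$. Include each $x_i$ and $y_i$ with probability $\sqrt{t/a}$, and each $b$ with probability $t/a^2$. A route is present with probability at least $1-2a^{-3}$. Routes have weight $t^2/a^3$, while pairs have the larger weight $t/a$. The rarest-core rule therefore achieves $D_\infty=\Omega(a^3/\log^2a)$. Ordered deletion, applied to the same proposals, still yields only $O(a^2)$.

## 6 Conclusion

For a Bernoulli policy, the choice of canonicalizer determines the polynomial order of the attainable diversity. The worst-case exponent is $2/(k+1)$ for a prescribed order, $2/k$ for the best order, and $1$ for the rarest core. Proofs are in Appendix A and limitations in Appendix B.

## A Theoretical Details

### A.1 Basic Tools

**Notation and setup.** We write $S+x$ and $S-x$ for adding and removing an element. A *completion* of an unsuccessful set $S$ is an edit $x$ for which $S+x$ is successful. The degree $d_{\mathcal G}(T)$ counts the members of $\mathcal G$ that contain $T$. A $\rho$-random set includes each element independently with probability $\rho$. Since $\kappa(E)\subseteq E$, we always have $q(m)\le p^m$.

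For numbers $w_1\ge\dots\ge w_n\ge0$, let $e_j(w)$ be the $j$-th elementary symmetric polynomial, and put $\nu(w)=e_1(w)-w_1$. Then

$$
\max_h\, h\,w_h\ge\frac{e_1(w)}{1+\log n},\tag{1}
$$

$$
2e_2(w)\ge e_1(w)\,\nu(w)\ge\nu(w)^2.\tag{2}
$$

The first follows from $\sum_{h\le n}1/h\le1+\log n$, and the second from $\sum_h w_h^2\le w_1e_1(w)$.

**Lemma A.1 (FBA realization).** *Every finite antichain of nonempty sets is the family of cores of an FBA instance with one positive phenotype.*

*Proof.* Take a nutrient $s$ with uptake bound $10$, a metabolite $c_u$ for each edit $u$, and a biomass precursor $b$. Edit $u$ adds the irreversible reaction $s\to c_u$. For each set $m$ of the antichain, the initial model contains a non-editable irreversible reaction $\sum_{u\in m}c_u\to|m|\,b$. The biomass reaction drains $b$. At steady state, the optimal biomass flux is $10$ if $E$ contains some $m$, and $0$ otherwise. ∎

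**Lemma A.2 (Output of ordered deletion).** *Let $m=\kappa_\prec(E)$, and let $m'\subseteq E$ be another core. The last element of $m\triangle m'$ lies in $m'$. In particular, $\max m\preceq\max m'$.*

*Proof.* Suppose that this last element $u$ lies in $m$. When $u$ is examined, the current set is $\{v\in E:v\preceq u\}\cup\{v\in m:v\succ u\}$. It still contains $m'$ after $u$ is removed. So $u$ is deleted, a contradiction. ∎

Call a random set $Q$ *$\rho$-plantable* if $|Q|\le k$ and $\Pr(T\subseteq Q)\le(\rho/k)^{|T|}$ for every $T$. The next lemma is the untruncated second-moment calculation of Mossel et al. (2022).

**Lemma A.3 (Planting).** *Let $Q$ be $\rho$-plantable, and let $X$ be an independent $\rho$-random set. For every family $\mathcal A$,*
$$\Pr(X\cup Q\in\mathcal A)\le\sqrt{e\Pr(X\in\mathcal A)}.$$
*In particular, $X$ contains a set in the support of $Q$ with probability at least $1/e$.*

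*Proof.* The law of $X\cup Q$ has density $Y(W)=\mathbb E_Q\bigl[\rho^{-|Q|}\mathbf 1\{Q\subseteq W\}\bigr]$ with respect to the law of $X$. For an independent copy $Q'$,
$$
\mathbb E\,Y(X)^2=\mathbb E\,\rho^{-|Q\cap Q'|}\le\mathbb E_Q\sum_{T\subseteq Q}\rho^{-|T|}\Pr(T\subseteq Q')\le(1+1/k)^k\le e.
$$
Now apply Cauchy–Schwarz. For the last claim, let $\mathcal A$ consist of the supersets of sets in the support. ∎

**Lemma A.4 (Two elementary policies).** *Let $S$ be unsuccessful and $\varepsilon\in(0,1)$. In each case below, some Bernoulli policy has $Z\ge1-\varepsilon$ and satisfies the stated bound under every canonicalizer.*

(i) *If $S$ has $n\ge1$ completions, then $q_{\max}\le\log(1/\varepsilon)/n$.*

(ii) *Let $X$ be a $\rho$-random subset of the edits that are neither in $S$ nor completions of $S$. If $S\cup X$ succeeds with probability at least $\theta$, then $q_{\max}\le\bigl(\rho\lceil\theta^{-1}\log(1/\varepsilon)\rceil\bigr)^2$.*

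*Proof.* Always include $S$. In (i), include each completion with probability $1-\varepsilon^{1/n}\le\log(1/\varepsilon)/n$. Every core in the sample contains a completion.

In (ii), add the union of $\lceil\theta^{-1}\log(1/\varepsilon)\rceil$ independent copies of $X$. This is again a Bernoulli policy, and every core in the sample has at least two edits outside $S$. In both cases, conclude with $q(m)\le p^m$. ∎

### A.2 Proof of Theorem 4.1

**Lower bound.** Put $R=(N/k)^{1/(k+1)}$, so that $R^2\ge N^{2/(k+1)}/3$. If $R<k$, a deterministic policy suffices for small $c$.

Otherwise, for some $j\le k$, the family $\mathcal C_j$ of cores of size $j$ has at least $N/k\ge R^{j+1}$ members. Choose $S$ maximal under inclusion subject to
$$|S|\le j-1,\qquad d_{\mathcal C_j}(S)\ge R^{j-|S|+1}.$$
The set $S$ is unsuccessful, because it is a proper subset of a core. If $|S|=j-1$, it has at least $R^2$ completions, and Lemma A.4(i) applies.

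If $|S|\le j-2$, let $Q=m\setminus S$ for a uniform $m\in\mathcal C_j$ containing $S$. Since $m$ is minimal, $Q$ contains no completion of $S$. We have $\Pr(T\subseteq Q)\le R^{-|T|}$: this follows from maximality when $|T|<j-|S|$, and from the degree of $S$ when $|T|=j-|S|$. So $Q$ is $(k/R)$-plantable. By Lemma A.3, Lemma A.4(ii) applies with $\rho=k/R$ and $\theta=1/e$.

In both cases $q_{\max}=O(k^2\log^2(1/\varepsilon)/R^2)$ and $Z\ge1/2$, which proves (i).

**Upper bound.** Take disjoint classes $A_1,\dots,A_{k-1}$ of size $a$ and $B$ of size $a^2$. The cores are the pairs inside any one $A_i$ and all transversals of $A_1,\dots,A_{k-1},B$. Then $N\ge a^{k+1}$. Place $B$ last in the order. By Lemma A.2, a transversal is returned only if $|E\cap A_i|=1$ for every $i$.

Fix a policy, and mark an edit of largest probability in each $A_i$. Let $\mu$ be the probability that $E$ has exactly one edit in each $A_i$ and that these edits are not all marked. We claim that
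$$\mu^2\le2(1-Z).\tag{3}$$

By continuity, assume that every $p_u<1$. Let $\omega_i$ list the odds $p_u/(1-p_u)$ on $A_i$, and put $\sigma=\max_i\nu(\omega_i)$. Let $z_i$ and $o_i$ be the probabilities that $|E\cap A_i|$ equals $0$ and $1$. A repair fails if it misses one class $A_i$ and has exactly one edit in each of the others. Hence
$$\mu\le\sum_i\nu(\omega_i)\,z_i\prod_{j\ne i}o_j\le\sigma(1-Z).$$
For an index $i$ attaining $\sigma$, inequality (2) gives
$$1\ge\Pr(|E\cap A_i|=2)=z_ie_2(\omega_i)\ge o_i\sigma/2\ge\mu\sigma/2.$$
Together these prove (3).

Let $\mathcal K$ consist of the pairs and the transversals through all the marked edits. Then $|\mathcal K|\le ka^2\le kN^{2/(k+1)}$, and $q$ gives mass at most $\sqrt{2\varepsilon}$ to the other cores. Thus $\bar q(\mathcal K)\ge3/8$, and Cauchy–Schwarz gives $D_2\le8|\mathcal K|$. Also $1-\bar q(\mathcal K)\le2\sqrt\varepsilon$, so
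$$H(\bar q)\le\log2+\log|\mathcal K|+2\sqrt\varepsilon\log N.\qquad∎$$

### A.3 Proof of Theorem 4.2(i)

The proof splits the edits into three blocks. An early sparse block and a late block each supply part of the diversity. A deterministic middle block connects them.

**Notation and setup.** Put
$$\Lambda=1+\log(kN),\qquad R=(N/k)^{1/k},\qquad\rho=2k^2\Lambda/R.$$
Since $R^2\ge N^{2/k}/3$, it suffices to achieve $Z\ge1-1/N$ and
$$q_{\max}=O(k^8\Lambda^4/R^2).\tag{4}$$
If $\rho>1/32$, a deterministic policy does so. Assume from now on that $\rho\le1/32$, that is, $R\ge64k^2\Lambda$.

Choose $j$ with $|\mathcal C_j|\ge R^k$. If $j=1$, apply Lemma A.4(i) to the empty set. Otherwise choose $S$ maximal subject to $|S|\le j-2$ and $d_{\mathcal C_j}(S)\ge R^{j-|S|}$. Put $r=j-|S|\ge2$ and $\mathcal G=\{m\setminus S:S\subseteq m\in\mathcal C_j\}$. Then
$$|\mathcal G|\ge R^r,\qquad d_{\mathcal G}(T)\le R^{r-|T|}\quad(1\le|T|\le r-2).\tag{5}$$

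Always include $S$ and place it first in the order. Never include a completion of $S$. Call a set of the remaining edits successful if its union with $S$ is successful. In this reduced instance, no set of size at most one is successful, and every member of $\mathcal G$ is a core. Ordered deletion examines the remaining edits while all of $S$ is still present, so its output on them is the output for the reduced instance. It therefore suffices to prove (4) there.

**Step 1: Sparse random sets are far from success.** Let $X,X'$ be independent $\rho$-random sets, and put $\theta=1/(400k^2)$. If $X\cup X'$ succeeds with probability at least $\theta$, then Lemma A.4(ii) with $\varepsilon=1/N$ gives (4). Assume that it does not.

Call a set *critical* if it is successful or has at least $1/\rho$ completions. Supersets of critical sets are critical. Given a critical $X$, the union $X\cup X'$ succeeds with probability at least $1-1/e$. Hence $\Pr(X\text{ is critical})\le2\theta$. By Lemma A.3, every $\rho$-plantable $Q$ satisfies
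$$\Pr(X\cup Q\text{ is critical})\le\sqrt{2e\theta}\le\frac1{8k}.\tag{6}$$

**Step 2: Many sets are one edit short of many cores.** Call an $(r-1)$-set *heavy* if its degree in $\mathcal G$ exceeds $R$. Suppose that at least half the members of $\mathcal G$ contain no heavy set, and let $Q$ be uniform among those members. By (5) and the absence of heavy subsets, $\Pr(T\subseteq Q)\le2R^{-|T|}$ for all nonempty $T$. So $Q$ is $\rho$-plantable and always successful, contradicting (6).

The degrees of the heavy sets therefore sum to at least $R^r/2$. There are at most $kN$ heavy sets. By (1), there are an integer $\ell>R$ and a family $\mathcal H$ of $(r-1)$-sets, each of degree at least $\ell$, such that
$$\ell\,|\mathcal H|\ge R^r/(2\Lambda).\tag{7}$$
Each member of $\mathcal G$ contains at most $k$ members of $\mathcal H$, so double counting gives
$$d_{\mathcal H}(T)\le kR^{r-|T|}/\ell\qquad(1\le|T|\le r-2).\tag{8}$$

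For a uniform $P\in\mathcal H$ and such $T$, we obtain $\Pr(T\subseteq P)\le2k\Lambda R^{-|T|}\le(\rho/k)^{|T|}$. Enumerate each $P$ arbitrarily. For each fixed $i$, the set $P$ with its $i$-th element removed has size $r-2$, and is therefore $\rho$-plantable.

**Step 3: Choosing the middle block.** For each $P\in\mathcal H$, fix an element $v_P\in P$ and a set $\Gamma_P$ of $\ell$ edits $x$ with $P+x\in\mathcal G$. Put $\Delta=8ek(\rho R)^{r-2}$. Call $P$ *good* for a set $W$ if $P\setminus W=\{v_P\}$ and the following hold:

- (a) $(W\cup P)-u$ is not critical for any $u\in P$;
- (b) $|W\cap\Gamma_P|\le\ell/4$;
- (c) at most $\Delta$ sets $P'\in\mathcal H$ satisfy $P'\setminus W=\{v_P\}$.

Take $P$ uniform and $W=X\cup(P-v_P)$. The condition $P\setminus W=\{v_P\}$ fails with probability $\rho\le1/32$. Since $(W\cup P)-u\subseteq X\cup(P-u)$, inequality (6) and a union bound show that (a) fails with probability at most $1/8$. By Markov's inequality, (b) fails with probability at most $4\rho\le1/8$.

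A set $P'$ counted in (c) contains $v_P$ and satisfies $P'\setminus P\subseteq X$. Group these sets by $T=P\cap P'$. Using (8), $\ell>R$ and $d_{\mathcal H}(P)=1$, their expected number is at most
$$
\sum_{v_P\in T\subseteq P}d_{\mathcal H}(T)\,\rho^{r-1-|T|}\le k(1+\rho R)^{r-2}\le ek(\rho R)^{r-2}.
$$
So (c) fails with probability at most $1/8$. Altogether, $P$ is good with probability at least $1/2$.

The law of $X\cup(P-v_P)$ is that of $X$ conditioned on containing $P-v_P$. The expected number of sets that are good for $X$ is therefore at least $|\mathcal H|\rho^{r-2}/2$. Fix a set $W$ with at least this many good sets. By (c) and (7), the number of distinct elements $v_P$ among them is at least
$$s=\Bigl\lceil\frac{R^2}{32ek\Lambda\ell}\Bigr\rceil.$$

Let $A$ consist of $s$ such elements, and choose a corresponding good set $P_v$ for each $v\in A$. Since $\ell>R\ge64$, we have $s\le\ell/4$. By (a) with $u=v_P$, the set $W$ is unsuccessful and has fewer than $1/\rho\le\ell/4$ completions.

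**Step 4: The order and the policy.** Let $B$ be the set of edits outside $W\cup A$ that are not completions of $W$. By Step 3,
$$|\Gamma_{P_v}\cap B|\ge\ell/4\qquad(v\in A).$$
Order the blocks as $B\prec W\prec A$, and use the following inclusion probabilities:

- $4\Lambda/\ell$ for each edit of $B$;
- $1$ for each edit of $W$;
- $1/(s-i+1)$ for the $i$-th edit of $A$;
- $0$ for every other edit.

The first element $v$ of $E\cap A$ always exists, is uniform on $A$, and is independent of $E\cap B$. Let $\Omega$ be the event that $E\cap B$ contains some $x\in\Gamma_{P_v}$. Then $\Pr(\Omega)\ge1-e^{-\Lambda}\ge1-1/N$.

On $\Omega$, the sample contains the core $P_v+x$, whose last element is $v$. By Lemma A.2, the output $m$ lies in $B\cup W\cup\{v\}$.

We claim that $m$ meets $B$. Otherwise $m\subseteq W\cup P_v$, and (a) forces $P_v\subseteq m$. This containment is strict, because $P_v$ is unsuccessful. The symmetric difference of $m$ and $P_v+x$ then consists of $x\in B$ and a nonempty subset of $W\cap m$. Its last element lies in $m$, contradicting Lemma A.2.

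Two cases remain for a core $m$ that is returned on $\Omega$.

- If $|m\cap B|\ge2$, then $q(m)\le(4\Lambda/\ell)^2\le16\Lambda^2/R^2$.
- If $|m\cap B|=1$, then $v\in m$, because $B$ contains no completion of $W$. The core $m$ thus specifies both $v$ and one included edit of $B$. It is returned on $\Omega$ with probability at most $4\Lambda/(\ell s)\le128ek\Lambda^2/R^2$.

Adding $\Pr(\Omega^c)\le1/N\le1/R^2$ proves (4). ∎

### A.4 Proofs of Theorem 4.2(ii) and Corollary 4.3

**Notation and setup.** Put $r=k-1$. Let $A_1,\dots,A_r$ be disjoint copies of $\mathbb Z_a$, and let $B$ be a further class of size $a^2$. A *codeword* is a tuple $(x_1,\dots,x_r)\in\prod_iA_i$ with $\sum_ix_i=0$. The cores are the pairs inside any one $A_i$, and the sets consisting of a codeword and one element of $B$. Thus $N\ge a^k$.

Fix an independent-priority sampler. Let $X_i^1$ and $X_i^2$ be the first and second elements of $E\cap A_i$, when they exist.

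**A returned codeword is one of $k$ candidates.** Suppose that the output $m$ contains the codeword $(x_i)$. If $x_i\ne X_i^1$, then $\{X_i^1,x_i\}$ is a core, and Lemma A.2 forces $x_i=\max m$. Comparing $m$ with the core $\{X_i^1,X_i^2\}$ then forces $x_i=X_i^2$.

The codeword therefore equals $(X_i^{\sigma_i})_i$ for one of the $k$ patterns $\sigma\in\{1,2\}^r$ with at most one entry equal to $2$. For each fixed pattern, these $r$ variables are independent.

**Variation within a class forces success through pairs.** For $x\in A_i$, put $w_i(x)=\frac12\Pr(x\in\{X_i^1,X_i^2\})$. Then $e_1(w_i)\le1$ and $w_i(x)\le\Pr(x\in E)$. Compare $E\cap A_i$ with independent inclusions of probabilities $w_i(x)$. Bonferroni's inequality and $3e_3\le e_1e_2$ give
$$Z\ge\Pr(|E\cap A_i|\ge2)\ge e_2(w_i)-2e_3(w_i)\ge e_2(w_i)/3.$$

Rank $A_i$ by decreasing $w_i$, and let $J\ge1$ be an integer. An element $x$ of rank above $J$ satisfies $\binom{J+1}2w_i(x)^2\le e_2(w_i)$. Together with (2), this yields
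$$\nu(w_i)\le\sqrt{6Z},\qquad w_i(x)\le\sqrt{6Z}/J\quad\text{for $x$ of rank above $J$}.\tag{9}$$

**The tail bound does not depend on $Z$.** Let $\mathcal K_J$ contain all the pairs. Let it also contain the cores whose codeword either has all ranks at most $J$, or has at most one rank above $1$. Any $r-1$ coordinates determine a codeword, so
$$|\mathcal K_J|\le\bigl(r/2+J^{r-1}+r\bigr)a^2\le2kJ^{k-2}a^2.$$

Every other codeword has a coordinate $i$ of rank above $J$ and a coordinate $i'\ne i$ of rank above $1$. Fix $\sigma$, $i$ and $i'$. Coordinate $i'$ has rank above $1$ with probability at most $2\nu(w_{i'})$. The coordinates other than $i$ determine the required value of coordinate $i$. If that value has rank above $J$, then by (9) it occurs with probability at most $2\sqrt{6Z}/J$. The product of these bounds is at most $24Z/J$.

Summing over $\sigma,i,i'$ and dividing by $Z$ gives
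$$1-\bar q(\mathcal K_J)\le24k^3/J.$$

**From the tail to entropy.** For $m\sim\bar q$, let $G$ be the least integer $g\ge0$ with $m\in\mathcal K_{48k^32^g}$. Then $\Pr(G>g)\le2^{-g-1}$, so $\mathbb EG\le1$. The geometric law maximizes entropy for a given mean, so $H(G)\le\log4$. Hence
$$
H(\bar q)\le\log4+\log(2ka^2)+(k-2)\log(96k^3)\le\tfrac2k\log N+(k-1)\log(96k^3).\qquad∎
$$

*Proof of Corollary 4.3.* Realize this instance by Lemma A.1. With one phenotype, the expected consistency is $Z$, and the algorithm of Gong et al. reduces every failed repair to the empty set. Every Bernoulli policy therefore has $\mathcal J_{\rm quot}\le1+\beta\log(2D_1)$. The uniform law on the cores has value $1+\beta\log N$. ∎

### A.5 Proof of Theorem 4.4

**Lemma A.5 (Balanced inclusion probabilities).** *Let $V_1,\dots,V_r$ be disjoint, with $r\le k$. Let $\mathcal G\subseteq V_1\times\dots\times V_r$ have size $n$, where $1\le n\le M$. There are sets $V_i'\subseteq V_i$ and powers of two $p_i\in[1/M,1]$ with*
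$$\prod_ip_i\lesssim1/n,\qquad\sum_ip_i|V_i'|\lesssim n^{1-1/r},$$
*such that the following holds. If each element of $V_i'$ is included independently with probability $p_i$, the sample contains a member of $\mathcal G$ with probability at least $e^{-r}$.*

*Proof.* We use induction on $r$. Call a set $T$ with $0<|T|<r$ *heavy* if $d_{\mathcal G}(T)>n^{1-|T|/r}$.

Suppose first that at least half the members contain no heavy set, as always happens when $r=1$. A uniform such member $Q$ has $\Pr(T\subseteq Q)\le2n^{-|T|/r}$ for nonempty $T$. Let $V_i'$ be the projection of $\mathcal G$ to $V_i$, so that $|V_i'|\le n$. Let each $p_i$ be $2kn^{-1/r}$, rounded up to a power of two and capped at $1$. Both estimates hold. Success is certain if $p_i=1$, and otherwise has probability at least $1/e$ by Lemma A.3.

In the remaining case, there is a nonempty $I\subsetneq[r]$ such that at least $2^{-r-1}n$ members have a heavy projection to the coordinates in $I$. Put $t=r-|I|$. By (1), there are $h$ such projections, each of degree at least an integer $\ell$, where
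$$\ell>n^{t/r},\qquad n\lesssim h\ell\le n.$$

For each of these projections, apply the induction hypothesis to $\ell$ of its extensions on the other $t$ coordinates. At most $(1+\log_2M)^t$ probability vectors can arise. Keep the $h'\gtrsim h$ projections that share the most frequent vector. Outside $I$, use that vector and the unions of their sets $V_i'$. On $I$, apply the induction hypothesis to the $h'$ retained projections.

The sample contains a retained projection with probability at least $e^{-|I|}$. Given the sample on $I$, it extends a chosen such projection with probability at least $e^{-t}$. Finally,
$$
\prod_ip_i\lesssim\frac1{h'\ell}\lesssim\frac1n,\qquad
\sum_ip_i|V_i'|\lesssim h^{1-1/|I|}+h\,\ell^{1-1/t}\le2n^{1-1/r}.\qquad∎
$$

**Lower bound on diversity.** Among any $M$ cores, at least $M/k$ have a common size $r$. A random partition of the edits into $r$ classes makes each of these a transversal with probability $r!/r^r\ge e^{-k}$. Hence Lemma A.5 applies to a family of between $e^{-k}M/k$ and $M$ cores.

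Take the union of $\lceil e^k\log M\rceil$ independent samples from the lemma. This is a Bernoulli policy with $\mathbb E|E|\lesssim M^{1-1/k}$. With probability at least $1-1/M$, its sample contains a core of weight at most some fixed $w\lesssim1/M$. Cores of weight at most $w$ have $q(m)\le w$. The rarest-core rule returns a heavier core with total probability at most $1/M$. This proves (i).

**Lower bound on raw size.** For disjoint cores of size $k$, the arithmetic–geometric mean inequality gives
$$\sum_mq(m)^{1/k}\le\sum_m\frac1k\sum_{u\in m}p_u\le\frac{\mathbb E|E|}k.$$
Jensen's inequality gives $\sum_m\bar q(m)^{1/k}\ge e^{(1-1/k)H(\bar q)}$. Substituting $q=Z\bar q$ proves (ii). ∎

## B Limitations and Future Work

**Limitations.** These are worst-case results for fixed $k$ and large $N$. They concern what a policy can express. They do not show that training finds the policies we construct, or that the obstruction is active on reconstructed organisms. They also use exact core identity. The kernelized entropy of QuotientPO is at most the reciprocal of its bandwidth, so at fixed bandwidth it does not distinguish these growth rates.

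The positive results need monotonicity. Suppose that the only successful repairs are $N$ disjoint pairs $\{x_i,y_i\}$, as when any further addition violates a no-growth phenotype. Let $\alpha_i$ be the probability that $x_i$ is the only $x$ included, and define $\alpha_i'$ likewise for $y_i$. Then
$$\sum_m\sqrt{q(m)}\le\sum_i\sqrt{\alpha_i\alpha_i'}\le1.$$
Jensen's inequality gives $D_1\le1/Z$ under every canonicalizer.

**Future work.** We have not optimized the dependence on $k$ or the logarithmic factors. For a prescribed order with no requirement on success probability, our results place the exponent between $2/(k+1)$ and $2/k$ but do not determine it.
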